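# The Price of Independence: Sharp Error of Mean-Field Embeddings in Intensity-Driven Hypergraph Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Intensity-driven hypergraph generators learn a nonnegative low-rank intensity matrix and decode new hyperedges from its node factors. HYVINT learns these factors by maximizing a tractable lower bound on a mean-field evidence lower bound (ELBO). We determine how accurate this step can be. Consider $n$ nodes, $m\gtrsim n\log m$ hyperedges of mean size of order $d\to\infty$, a fixed latent dimension $K\ge2$, comparable node factors, bounded intensities, and a fixed embedding density with mild moment conditions. We show that the worst-case clipped Kullback–Leibler error of a global optimizer is $(1+o(1))\frac{K-1}{2}m\log d$. Tightening the bound, optimizing the exact ELBO, or using non-Gamma independent factors does not change the constant. In our example, every generator built on the fitted node factors has total variation error tending to one. Both lower bounds hold even when the hyperedge prior is correct. In that case, allowing dependence among the latent variables of each hyperedge reduces the error to $O_p(m)$.

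## 1 Introduction

Latent embeddings make hypergraph generation manageable by replacing a distribution on subsets of nodes with a distribution on a few coordinates. DDE (Wu et al. 2025) obtains the embeddings by maximum likelihood. HYVINT (Hong, Xu, and Yu 2026) combines the Bernoulli–Poisson link (Zhou 2015) with mean-field Gamma inference, as used in Poisson factorization (Cemgil 2009; Gopalan, Hofman, and Blei 2015). Its node factors are frozen before the diffusion model is trained, so all later stages depend on the variational step. Earlier theory for such steps falls into three groups.

**Contraction Guarantees.** Pati, Bhattacharya, and Yang (2018), Zhang and Gao (2020), and Alquier and Ridgway (2020) give general upper bounds for variational posteriors. Hong, Xu, and Yu state a bound for the node-side error of HYVINT. It contains a logarithmic factor and, once normalized, stops improving when hyperedges outnumber nodes.

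**Free-Energy Gaps.** Kohjima and Watanabe (2017) and Hayashi (2020) analyze the variational free energy of Poisson factorization at a fixed matrix size. Closest to our work, Zhong, Mukherjee, and Sen (2025) study latent Dirichlet allocation with known topics. They show that the mean-field gap per document is at worst logarithmic in the document length, and that identical topics attain this order. They also show that grouping variables improves the approximation in a block model.

**Pruning and Instability.** MacKay (2001) observed that variational optimization can discard useful components. For Gaussian matrix factorization, the global optimum shrinks and truncates singular values (Nakajima et al. 2013). Ghorbani, Javadi, and Montanari (2019) show that mean-field inference in a topic model can report structure when the data are uninformative.

These results do not tell us whether the logarithm is part of the *estimation error*. A large free-energy gap is compatible with an accurate mean. They also do not tell us whether a better bound on the ELBO would improve the estimator.

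Our answer rests on a simple example. In a co-authorship hypergraph, suppose most authors are generalists who join papers regardless of subject, while a few small groups are specialists. Each generalist loads on all $K$ subjects. The generalists on a paper therefore reveal the sum of its subject weights very precisely. An independent approximation can match this precision only by concentrating every weight, at a cost of $\frac12\log d$ each. If the optimizer gives up one specialist group, it can instead describe the generalists by a single component. This saves $\frac{K-1}{2}\log d$ on every paper, so collecting more papers does not reverse the choice.

Under Condition 2.1 below, our contributions are as follows:

- We show that the worst-case error of mean-field fits is $\frac{K-1}{2}m\log d$ to first order. To our knowledge, no matching lower bound on the estimation error was known, even up to constants.
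- We show that, in the hard example, no distribution of hyperedge embeddings can repair the fitted node factors.
- For a correct hyperedge prior, we prove that the exact posterior and a block variational family have error $O_p(m)$. The logarithm is then caused by independence within a hyperedge.

## 2 Methodology

### 2.1 Preliminaries

Let $p(x)=1-e^{-x}$. Given intensities $\Lambda=(\lambda_{ij})$, the incidences $b_{ij}$, for $i\le n$ and $j\le m$, are independent Bernoulli variables with means $p(\lambda_{ij})$. The log-likelihood
$$\ell(\Lambda)=\sum_{i,j}\big[b_{ij}\log p(\lambda_{ij})-(1-b_{ij})\lambda_{ij}\big]$$
is concave. HYVINT writes $\lambda_{ij}=\alpha_i\rho_j\theta_i^\top\beta_j$ with $\theta_i,\beta_j\in\mathbb R_+^K$. Its prior $\pi$ makes all scalar factors independent and Gamma distributed, with fixed hyperparameters. Let $\mathcal M_K$ be the set of matrices $(w_i^\top g_j)$ with $w_i,g_j\in\mathbb R_+^K$.

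All limits are taken as $m\to\infty$, and "whp" means with probability tending to one.

**Condition 2.1.** The dimension $K\ge2$ is fixed, and the true intensities are $\lambda^*_{ij}=\bar\lambda\,u_i^\top\gamma_j$, where:

1. The node factors $u_i\in[\frac12,\frac32]^K$ are deterministic.
2. The $\gamma_j$ are i.i.d. from a fixed law $G$ on $(0,\infty)^K$ that has a density and satisfies $\mathbb E\sum_k(\gamma_k+|\log\gamma_k|)<\infty$.
3. The scale $\bar\lambda\le1$ converges, $d:=n\bar\lambda\to\infty$, and $n\log m=O(m)$.
4. With $r=\mathbf 1^\top\gamma$, we have $m\,G(\bar\lambda r>2/3)\to0$.

The mean hyperedge size is of order $d$, which may grow arbitrarily slowly. Item 4 keeps all intensities at most one whp. It holds for compactly supported $G$ and small $\bar\lambda$. It also holds when $G$ is the prior law of $\rho_j\beta_j$ and $\bar\lambda\log^2m\to0$.

Write $\mathrm{kl}(x,z)$ for the KL divergence from $\mathrm{Bern}(p(x))$ to $\mathrm{Bern}(p(z))$. Fix any $\kappa>1$, and let $D(x,z)$ be $\mathrm{kl}(x,z)$ with $z$ clipped to $[x/\kappa,\kappa x]$. Our loss is
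$$\mathrm{Err}(\Lambda)=\sum_{i,j}D(\lambda^*_{ij},\lambda_{ij}).$$

**Remark 2.2.** Clipping only lowers the loss, so our lower bounds also hold without it. Hong, Xu, and Yu clip to a window $[c\bar\lambda,C\bar\lambda]$. If that window contains the true intensities with a constant-factor margin, the resulting KL loss lies between the versions of Err for two values of $\kappa$. Our leading constant does not depend on $\kappa$.

### 2.2 Variational Inference as a Penalized Likelihood

For a distribution $q$ on the factors,
$$\mathrm{ELBO}(q)=\mathbb E_q\ell(\Lambda)-\mathrm{KL}(q\|\pi).$$
Hats denote means under $q$. Thus $\widehat\Lambda=\mathbb E_q\Lambda$, and for product $q$ we put $\hat w_i=\hat\alpha_i\hat\theta_i$ and $\hat g_j=\hat\rho_j\hat\beta_j$.

Let $\mathcal Q$ be the family of products of Gamma laws, and let $\tilde\lambda_{ij}=\sum_k\exp\mathbb E_q\log(\alpha_i\rho_j\theta_{ik}\beta_{jk})$. Combining the two lower bounds of Hong, Xu, and Yu gives their objective in the form
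$$\widetilde{\mathrm{ELBO}}(q)=\ell(\widetilde\Lambda)-\sum_{i,j}(\hat\lambda_{ij}-\tilde\lambda_{ij})-\mathrm{KL}(q\|\pi)\le\mathrm{ELBO}(q).\tag{1}$$

**Definition 2.3.** A *mean-field fit* is a distribution $q$ under which all scalar factors are independent and
$$\mathrm{ELBO}(q)\ge\sup_{\mathcal Q}\widetilde{\mathrm{ELBO}}-m.$$

This includes the maximizer of (1) and the maximizer of any objective between $\widetilde{\mathrm{ELBO}}$ and ELBO. It also includes the maximizer of the exact ELBO over all product distributions.

Put $L(\Lambda)=\ell(\Lambda)-\ell(\Lambda^*)$. The next three propositions assume Condition 2.1. All proofs are in the Supplementary Material.

**Proposition 2.4.** For every $\epsilon\in(0,1)$ there is a constant $C$ such that, whp,
$$L(\Lambda)\le-(1-\epsilon)\mathrm{Err}(\Lambda)+Cm\qquad\text{for all }\Lambda\in\mathcal M_K.$$

The remainder has no logarithm, although the entries of $\Lambda$ are unrestricted. This lets us isolate the logarithm created by independence. Let $\phi(t)=\min\{t^2,1\}$. Set $v_{ij0}=\hat\lambda_{ij}$ and $v_{ijk}=\hat w_{ik}\hat g_{jk}$ for $k\ge1$, and define
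$$s_{jk}=\sum_i\lambda^*_{ij}\,\phi(v_{ijk}/\lambda^*_{ij}),\qquad \mathrm{Pen}(q)=\frac12\sum_{j=1}^m\sum_{k=0}^K\log(1+s_{jk}).$$

**Proposition 2.5.** For every $\epsilon\in(0,1)$ there is a constant $C$ such that, whp, every product distribution $q$ with finite ELBO satisfies
$$\mathrm{ELBO}(q)-\ell(\Lambda^*)\le-(1-\epsilon)\mathrm{Err}(\widehat\Lambda)-\mathrm{Pen}(q)+Cm.$$

In the other direction, the tractable objective charges little for components of small total mass.

**Proposition 2.6.** Let $\Lambda=(w_i^\top g_j)$, where $m^{-4}\le w_{ik}\le2\bar\lambda$, $t_k:=\sum_iw_{ik}\ge1$, and $\sum_{j,k}(g_{jk}+|\log g_{jk}|)=O(m)$. Then
$$\sup_{\mathcal Q}\widetilde{\mathrm{ELBO}}\ge\ell(\Lambda)-\frac m2\Big(\log d+\sum_{k=1}^K\log t_k\Big)-O(m).$$

### 2.3 The Hard Instance

Let $\nu_m(\gamma)=\bar\lambda/(e^{\bar\lambda r}-1)$ and $\nu=\lim\nu_m$, so that $0<\nu\le1/r$. The matrix $J=\mathbb E[\nu(\gamma)\gamma\gamma^\top]$ is finite and positive definite. On $\mathbb R^K$, the norm $\|\cdot\|$, unit vectors, and orthogonality refer to $\langle a,b\rangle=a^\top Jb$.

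> **Algorithm 1: Node factors of the hard instance**
>
> **Input:** $\epsilon\in(0,1/8)$ and a small constant $\tau>0$.
>
> 1. Choose a unit vector $y_*\perp\mathbf 1$. Choose a basis $h_1,\dots,h_{K-1}$ of $\mathbf 1^\perp$ consisting of unit vectors with $\langle h_l,y_*\rangle\ge1-\epsilon$.
> 2. Let $y_1,\dots,y_{K-1}\in\mathbf 1^\perp$ be positive multiples of the dual basis, with entries in $[-\frac12,\frac12]$.
> 3. *Anchors.* For each $l$, give $\lceil\bar\lambda^{-1}\log^2d\rceil$ nodes the factor $a_l=\mathbf 1+y_l$.
> 4. *Targets.* Give $n_*=\lceil(1-\epsilon)(K-1)\log d/(\tau^2\bar\lambda)\rceil$ nodes the factor $a_*=\mathbf 1-\tau y_*$.
> 5. *Background.* Give the remaining $(1-o(1))n$ nodes the factor $a_0=\mathbf 1$.

The vectors $a_0,\dots,a_{K-1}$ form a basis of $\mathbb R^K$. The construction has the separation property
$$\|h\|=1,\quad\langle h,a_0\rangle=0,\quad\langle h,a_l\rangle\ge0\ \ (1\le l<K)\quad\Longrightarrow\quad\langle h,a_*\rangle\le-(1-\epsilon)\tau.\tag{2}$$
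Indeed, such an $h$ is a nonnegative combination of the $h_l$, and its coefficients sum to at least $\|h\|=1$. Thus a convex cone that contains the anchors and has the background on its boundary stays away from the targets.

## 3 Theoretical analysis

Besides Err, we consider the node-side error under the most favorable choice of hyperedge embedding:
$$\Delta^\star=m\int\inf_{g\in\mathbb R_+^K}\sum_iD(\bar\lambda u_i^\top\gamma,\hat w_i^\top g)\,G(d\gamma).$$
The error $\Delta$ of Hong, Xu, and Yu is the conditional KL divergence with $g=\gamma$. Hence $\Delta\ge\Delta^\star$, and a lower bound on $\Delta^\star$ cannot be explained by non-identifiability of the factors.

Let $P^*$ be the law of one true hyperedge. Let $\widehat P_{\widetilde G}$ be the law obtained by drawing $g\sim\widetilde G$ on $\mathbb R_+^K$ and decoding with intensities $\hat w_i^\top g$. HYVINT generates from a law of this form.

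**Theorem 3.1.** Under Condition 2.1, for every $\epsilon>0$, whp every mean-field fit satisfies
$$\mathrm{Err}(\widehat\Lambda)\le(1+\epsilon)\frac{K-1}{2}\,m\log d.$$

The next theorem shows that this constant is attained for every admissible $G$ and all prior hyperparameters.

**Theorem 3.2.** Assume Condition 2.1, with node factors from Algorithm 1 and $\tau$ a sufficiently small constant. Then whp every mean-field fit satisfies
$$\min\{\mathrm{Err}(\widehat\Lambda),\Delta^\star\}\ge(1-8\epsilon)\frac{K-1}{2}\,m\log d\tag{3}$$
and
$$\inf_{\widetilde G}\mathrm{TV}(P^*,\widehat P_{\widetilde G})\ge1-o(1).\tag{4}$$

The infimum in (4) covers every possible outcome of the diffusion stage. For compactly supported $G$, the theorem applies however large $m$ is relative to $n$.

For $m\ge n$, Hong, Xu, and Yu state the rate $\Delta=O_p(Km\bar\lambda L_{m,n})$, where $L_{m,n}=\log(m+n)+\log(1/\bar\lambda)$. Their theorem has further hypotheses, given in their supplement, which we neither use nor verify. Theorem 3.2 compares with this rate as follows.

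- If $\bar\lambda\asymp1$ and $m\le n^{O(1)}$, then (3) has the same order. Over our class, neither the logarithm nor the saturation at $m\wedge n$ can be removed for a mean-field fit.
- If $\bar\lambda\log m=o(\log d)$, then (3) exceeds it by a diverging factor. The stated rate therefore cannot extend to this sparse example.

We next identify the source of the loss. Let $\mathcal Q_{\rm blk}$ consist of the laws $q_{\rm node}\otimes\bigotimes_jq_j$, where $q_{\rm node}$ is a product of Gamma laws and each $q_j$ is an arbitrary joint law of $(\rho_j,\beta_j)$.

**Theorem 3.3.** Assume Condition 2.1 with $G$ equal to the prior law of $\rho_j\beta_j$. Let $q$ be any distribution with $\mathrm{ELBO}(q)\ge\sup_{\mathcal Q_{\rm blk}}\mathrm{ELBO}-m$, for example the exact posterior. Then
$$\mathbb E_q\mathrm{Err}(\Lambda)=O_p(m).$$
If $q\in\mathcal Q_{\rm blk}$, then also $\mathrm{Err}(\widehat\Lambda)=O_p(m)$.

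Theorems 3.2 and 3.3 apply to the same data, likelihood, and prior. Allowing the $K+1$ variables of each hyperedge to be dependent improves the error by a factor of order $\log d$.

**Remark 3.4.** In the setting of Theorem 3.3, the argument of Barron (1987) shows that the average of the first $m$ exact posterior predictive laws has expected KL error $O(n\log m/m)$. When $n\log m=o(m)$, the example in (4) can therefore be generated consistently.

## 4 Conclusion

We determined the leading worst-case error of mean-field embeddings for the Bernoulli–Poisson hypergraph model. Under Condition 2.1, the tractable objective of HYVINT already has the same worst-case constant as the exact mean-field ELBO. With a correct prior, a better rate is obtained by relaxing independence within hyperedges. Our results are asymptotic and concern near-global optima. They do not cover poor local optima, bounded $d$, growing $K$, or the cost of optimizing over the block family.

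## Supplementary Material

Constants $c,C>0$ do not depend on $m$, $n$, or the node factors. For large $m$ we have $1\le d\le n\le m$. Put $r_j=\mathbf 1^\top\gamma_j$. We work on the event
$$\max_j\bar\lambda r_j\le\tfrac23,\qquad\sum_{j,k}(\gamma_{jk}+|\log\gamma_{jk}|)\le Cm,\tag{5}$$
which holds whp. On it, $\lambda^*_{ij}\le1$ and $\sum_j|\log r_j|\le Cm$.

Direct differentiation gives $\partial_z\mathrm{kl}=1-p(x)/p(z)$ and $\partial_z^2\mathrm{kl}=p(x)e^{-z}/p(z)^2$. Hence $D(x,z)$ is nondecreasing as $z$ moves away from $x$. For $0<x\le1$,
$$D(x,z)\asymp x\,\phi(z/x-1),\qquad|\partial_zD(x,z)|\le C\frac{|z-x|}{z+x}\quad\text{for a.e. }z.\tag{6}$$
If $y\le1$, $t\le\frac12$, and $x,z\in[(1-t)y,(1+t)y]$, then
$$\mathrm{kl}(x,z)=(1+O(t))\frac{(z-x)^2}{2(e^y-1)}.\tag{7}$$
We also use
$$\phi(a)+\phi(a+b)\ge\tfrac12\phi(b),\qquad\phi(ab)\ge\phi(a)\phi(b),\tag{8}$$
and the Gibbs inequality $\mathbb E_qf+\mathrm{KL}(q\|\pi)\ge-\log\int e^{-f}d\pi$.

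### A.1 Proof of Proposition 2.4

Condition on the $\gamma_j$. First consider one hyperedge, with true intensities $x\in(0,1]^n$. For a candidate $z$, write $L(z)=\sum_iL_i(z_i)$ for its log-likelihood ratio, and put
$$D(z)=\sum_iD(x_i,z_i),\qquad\chi(z)=\sum_i\frac{(z_i-x_i)^2}{z_i+x_i}.$$
The function $\chi$ is convex. We will find constants $\eta,C$ such that, for every fixed $W\in\mathbb R_+^{n\times K}$,
$$\mathbb E\exp\Big\{\frac\eta4\sup_{g\in\mathbb R_+^K}\big[L(Wg)+(1-\epsilon)D(Wg)\big]\Big\}\le C.\tag{9}$$
We choose $\eta\le\frac12$ small, then $T\ge1$ large, and finally $\delta\le\frac12$ small.

**Step 1: pointwise bounds.** Let $\psi_i(z_i)=-\log\mathbb Ee^{\eta L_i(z_i)}$. On the clipping window, $|L_i|\le C$, so
$$\mathrm{kl}(x_i,z_i)=\mathbb E(e^{L_i}-1-L_i)\ge c\,\mathbb EL_i^2.\tag{10}$$
On this window, $\psi_i\ge1-\mathbb Ee^{\eta L_i}\ge(\eta-C\eta^2)\mathrm{kl}(x_i,z_i)$. Moreover, $\mathbb Ee^{\eta L_i}$ is concave in $p(z_i)$ and maximal at $z_i=x_i$. For small $\eta$, it follows that $\psi_i\ge\eta(1-\epsilon/2)D(x_i,z_i)$ for all $z_i\ge0$.

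The weighted AM–GM inequality gives $(1-\eta)a+\eta b-a^{1-\eta}b^\eta\ge\eta(\sqrt a-\sqrt b)^2$. Hence also $\psi_i\ge\eta(\sqrt{p(x_i)}-\sqrt{p(z_i)})^2$. Average the two bounds with weights $1-\epsilon/2$ and $\epsilon/2$. For $z\in[0,KT]^n$ and some $c_0>0$, we obtain
$$\mathbb Ee^{\eta L(z)+\Psi(z)}\le1,\qquad\Psi:=\eta(1-\epsilon)D+c_0\chi.\tag{11}$$
If $x_i/2\le y_i\le KT$ for all $i$, then
$$\mathbb Ee^{-L(y)}=\prod_i\Big(1+\frac{(p(x_i)-p(y_i))^2}{p(y_i)e^{-y_i}}\Big)\le e^{C_1\chi(y)}.\tag{12}$$
Finally,
$$\Psi((1-\delta)z+\delta y)\ge\Psi(z)-C\delta\,(\chi(z)+\chi(y)).\tag{13}$$
To see this, let $M_i=\max\{|z_i-x_i|,|y_i-x_i|\}$. The summands of $\chi$ obey the derivative bound in (6) as well. Along the segment from $z$ to $y$, the $i$th summand of $\Psi$ therefore changes at rate at most $CM_i\min\{M_i/x_i,1\}$. These rates sum to at most $C(\chi(z)+\chi(y))$.

**Step 2: bounded candidates.** Let $V\subset[0,KT]^n$ be compact and convex, contain $x$, and have dimension at most $K+1$. Put $Z=\sup_V[L+(1-\epsilon)D]\ge0$. We show that $\mathbb Ee^{\eta Z/4}\le C$ by localizing the shrinking argument of Blum and Kalai (1999).

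For $R=1,2,4,\dots$, let $V_R=\{z\in V:\chi(z)\le R\}$ and $V_R'=(x+V_R)/2\subset V_R$. Let $\mu_R$ and $\mu_R'$ be their uniform laws, and set
$$X_R=\int e^{\eta L+\Psi}d\mu_R,\qquad Y_R=e^{-C_1R}\int e^{-L}d\mu_R'.$$
Both have expectation at most one, by (11) and (12).

For $z\in V_R$, the set $(1-\delta)z+\delta V_R'$ lies in $V_R$ and has $\mu_R$-measure at least $(\delta/2)^{K+1}$. Concavity of $L$, (13), and Jensen's inequality give
$$(2/\delta)^{K+1}X_R\ge e^{\eta(1-\delta)L(z)+\Psi(z)-C\delta R}\int e^{\eta\delta L}d\mu_R'\ge e^{\eta(1-\delta)L(z)+\Psi(z)-C_2\delta R}\,Y_R^{-\eta\delta}.$$
Here $C_2$ does not depend on $\delta$. Choose $\delta$ with $C_2\delta\le c_0/4$. For each $z$, use the smallest $R$ with $z\in V_R$, so that $\chi(z)\ge R/2-1$. Then
$$e^{\eta Z/4}\le e^{\eta(1-\delta)Z/2}\le C\sum_Re^{-c_0R/8}X_R^{1/2}Y_R^{\eta\delta/2}.$$
By Cauchy–Schwarz, the right side has bounded expectation. The same argument applies on any subset of the coordinates.

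**Step 3: large entries.** Let $S(g)=\{i:\max_kw_{ik}g_k>T\}$. This is a union of $K$ initial segments, one from the decreasing ordering of each column of $W$. As $g$ varies, it takes at most $(s+1)^K$ values of size $s$. For $i\in S(g)$ and $z=Wg$,
$$L_i(z_i)+D(x_i,z_i)\le\Xi_i:=-b_i\log p(x_i)-(1-b_i)(T-1)+C_\kappa,$$
where $C_\kappa$ depends only on $\kappa$. For small $\eta$ and then large $T$,
$$\mathbb Ee^{\eta\Xi_i/4}\le e^{\eta C_\kappa/4}\big(p(1)^{1-\eta/4}+e^{-\eta(T-1)/4}\big)\le0.9.$$
Fix a possible set $S$. On its complement, apply Step 2 to the span of $x$ and the columns of $W$, intersected with $[0,KT]^{S^c}$. The coordinates in $S$ and $S^c$ are independent. Summing over $S$ bounds the left side of (9) by $C\sum_s(s+1)^K0.9^s$. This proves (9).

**Step 4: all node factors.** Let $\mathcal W$ be the set of matrices with $\log w_{ik}\in m^{-3}\mathbb Z\cap[0,6m\log m]$. Then $\log|\mathcal W|\le Cn\log m\le Cm$. Multiply (9) over the independent hyperedges, and apply Markov's inequality and a union bound. This proves the proposition for all $W\in\mathcal W$ and all $g_1,\dots,g_m$.

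For general factors, we may assume positivity by continuity. For each $k$, place the numbers $\log w_{ik}$ and $-\log g_{jk}$ on the real line. Shrink every gap between consecutive points that exceeds $3\log m$ to length $3\log m$, and translate the leftmost point to zero. Each product $w_{ik}g_{jk}$ is then unchanged, increased to at most $m^{-3}$, or decreased to at least $m^3$. Now round each $\log w_{ik}$ down to the grid.

We have $p(tz)\ge tp(z)$ for $t\le1$, so these operations lower $\ell$ by at most $Cnm\cdot m^{-3}$. The function $D(x,\cdot)$ is Lipschitz and constant beyond $\kappa$, so they change Err by at most the same order. The bound therefore extends to $\mathcal M_K$. ∎

### A.2 Proof of Proposition 2.5

Write $X_{j0}=\rho_j$, $X_{jk}=\beta_{jk}$, and $\xi_{jk}=X_{jk}/\mathbb E_qX_{jk}-1$. The means are finite and positive because $\mathrm{KL}(q\|\pi)<\infty$. By independence,
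$$\Lambda^{(k)}:=\mathbb E_q[\Lambda\mid X_{1k},\dots,X_{mk}]$$
lies in $\mathcal M_K$ and has entries $\hat\lambda_{ij}+v_{ijk}\xi_{jk}$.

By concavity, $\mathbb E_qL(\Lambda)$ is at most $L(\widehat\Lambda)$ and at most each $\mathbb E_qL(\Lambda^{(k)})$. Average these bounds, with weight $1-\epsilon/3$ on the first and equal weights on the rest. Proposition 2.4, applied with $\epsilon/3$, gives
$$\mathbb E_qL(\Lambda)\le-(1-\epsilon)\mathrm{Err}(\widehat\Lambda)-c\sum_{k=0}^K\big[\mathrm{Err}(\widehat\Lambda)+\mathbb E_q\mathrm{Err}(\Lambda^{(k)})\big]+Cm.$$
By (6) and (8), the $k$th bracket is at least $c\sum_js_{jk}\mathbb E_q\phi(\xi_{jk})$.

A fixed Gamma density $\pi_0$ satisfies $\pi_0(x)\le C/x$. Splitting at $|x/\mu-1|=\frac12$ shows that, uniformly in $\mu>0$ and $s\ge0$,
$$\int e^{-cs\phi(x/\mu-1)}\pi_0(x)\,dx\le C(1+s)^{-1/2}.$$
The Gibbs inequality for the marginal $q_{jk}$ of $X_{jk}$ now gives
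$$cs_{jk}\mathbb E_q\phi(\xi_{jk})+\mathrm{KL}(q_{jk}\|\pi_{jk})\ge\tfrac12\log(1+s_{jk})-C.$$
Sum over $j,k$ and discard the nonnegative node-side KL terms. ∎

### A.3 Proof of Proposition 2.6

Give $\alpha_i,\theta_{ik},\rho_j,\beta_{jk}$ Gamma laws with geometric means $1,w_{ik},1,g_{jk}$ and shapes $m,m,d,t_k$, respectively. Then $\widetilde\Lambda=\Lambda$.

For a Gamma law of shape $A$, the mean is at most $e^{1/A}$ times the geometric mean. Since $t_k\le2d\le2m$,
$$\sum_{i,j}(\hat\lambda_{ij}-\tilde\lambda_{ij})\le\sum_{j,k}t_kg_{jk}\big(e^{2/m+1/d+1/t_k}-1\big)=O(m).$$
The logarithm of a Gamma variable of shape $A\ge1$ has density at most $A^Ae^{-A}/\Gamma(A)\le\sqrt A$. In the same coordinate $y$, the prior has log-density $ay-be^y$ plus a constant. A factor with geometric mean $g$ therefore has KL divergence at most $\frac12\log A+C(1+g+|\log g|)$ from its prior. The node factors contribute $O(n\log m)=O(m)$ in total. Substitution in (1) completes the proof. ∎

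### A.4 Proof of Theorem 3.1

Apply Proposition 2.6 to the true factorization and combine it with Proposition 2.5. Whp, every mean-field fit satisfies
$$(1-\epsilon)\mathrm{Err}(\widehat\Lambda)+\mathrm{Pen}(q)\le\frac{K+1}{2}m\log d+Cm.\tag{14}$$
Let $E_j=\sum_iD(\lambda^*_{ij},\hat\lambda_{ij})$. An entry with $\hat\lambda_{ij}\ge\lambda^*_{ij}/2$ contributes at least $\lambda^*_{ij}/4$ to $s_{j0}$. Any other entry contributes at least $c\lambda^*_{ij}$ to $E_j$. Hence $dr_j\le C(1+s_{j0})(1+E_j)$.

Also $s_{j0}\le K^2\sum_{k\ge1}s_{jk}$, because $v_{ij0}=\sum_{k\ge1}v_{ijk}$. Therefore
$$\frac12\sum_{k=0}^K\log(1+s_{jk})\ge\log(1+s_{j0})-\log K\ge\log(dr_j)-\epsilon E_j-C,$$
where we used $\log(1+E)\le\epsilon E+\log(1/\epsilon)$. Summing over $j$ and using (14) gives
$$(1-2\epsilon)\mathrm{Err}(\widehat\Lambda)\le\frac{K-1}{2}m\log d+Cm.$$
The theorem follows because $\epsilon$ is arbitrary and $d\to\infty$. ∎

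### A.5 Proof of Theorem 3.2

**Step 1: a competitor with a small penalty.** Let $\Lambda^\circ$ agree with $\Lambda^*$, except that target nodes receive the background intensity $\bar\lambda r_j$. By (7), the conditional mean of $-L(\Lambda^\circ)$ given the $\gamma_j$ is
$$(1+O(\tau))\frac{n_*\bar\lambda\tau^2}{2}\sum_j\nu_m(\gamma_j)(y_*^\top\gamma_j)^2.$$
The summands are at most $Cr_j$. By dominated convergence and the law of large numbers, their sum is $(1+o_p(1))m$. By (10), the conditional variance is at most a constant times the mean. For small $\tau$, Chebyshev's inequality gives, whp,
$$L(\Lambda^\circ)\ge-(1-\epsilon/2)\frac{K-1}{2}m\log d.$$

Factor $\Lambda^\circ$ using $g_j=(a_0^\top\gamma_j,\dots,a_{K-1}^\top\gamma_j)$. Background and target nodes load only on the first coordinate, and anchors of type $l$ load only on coordinate $l+1$. Each nonzero loading equals $\bar\lambda$. Replacing zero loadings by $m^{-4}$ lowers $\ell$ by at most $o(1)$.

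Now $t_1\le2d$ and $t_k\le2\log^2d$ for $k\ge2$. Proposition 2.6, together with Proposition 2.5 at parameter $\frac12$, shows that whp every mean-field fit satisfies
$$\frac12\mathrm{Err}(\widehat\Lambda)+\mathrm{Pen}(q)\le\Big(\frac{K+1}{2}-\frac\epsilon5\Big)m\log d.\tag{15}$$

Let $G_m$ be the empirical law of the $\gamma_j$. There are events of probability tending to one on which (5) and (15) hold and the bounded-Lipschitz distance from $G_m$ to $G$ is uniformly $o(1)$. The remaining argument is deterministic. Take any sequence of outcomes in these events, with $m\to\infty$, and any corresponding fits. It suffices to prove (3) and (4) along a subsequence.

**Step 2: the anchors determine coordinates.** Write $z_j\approx z_j'$ if, for every $\delta>0$, the fraction of $j$ with $|z_j-z_j'|>\delta$ tends to zero.

Each type $l\in\{0,\dots,K-1\}$ has at least $\bar\lambda^{-1}\log^2d$ nodes. By (15), it has a subset $I_l$, containing at least half its nodes, on which
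$$\frac1{m\bar\lambda}\sum_jD(\lambda^*_{ij},\hat\lambda_{ij})\le\frac C{\log d}.$$
The empirical laws of $r_j$ and $1/r_j$ are tight. Thus (6) gives $\hat\lambda_{ij}/\bar\lambda\approx a_l^\top\gamma_j$ for any choice of $i=i(m)\in I_l$.

Choose one $i_l\in I_l$ for each $l$. Define the $K\times K$ matrix $M$ by $\bar\lambda a_l^\top M=\hat w_{i_l}^\top$, and put $f_j=M\hat g_j$. Since the $a_l$ form a basis, $f_j\approx\gamma_j$. The empirical law of the $f_j$ therefore tends to $G$, which gives no mass to hyperplanes. By compactness of the sphere,
$$\frac1m\#\{j:|h_m^\top f_j|\le\delta_m\}\to0\quad\text{whenever }\|h_m\|=1\text{ and }\delta_m\to0.\tag{16}$$
In particular, $M$ is eventually invertible.

Set $c_i=M^{-\top}\hat w_i/\bar\lambda$, so that $\hat w_i^\top g=\bar\lambda c_i^\top Mg$ for every $g$. For any choice of $i\in I_l$, we have $(c_i-a_l)^\top f_j\approx0$. By (16),
$$\max_{i\in I_l}\|c_i-a_l\|\to0,\qquad0\le l<K.\tag{17}$$

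**Step 3: the fitted cone misses the targets.** Let $\omega_1,\dots,\omega_K$ be the columns of $M^{-\top}$, normalized to unit length. Then
$$c_i=\sum_k\vartheta_{ik}\omega_k,\qquad\vartheta_{ik}\ge0,\qquad v_{ijk}=\bar\lambda\vartheta_{ik}\,\omega_k^\top f_j,\qquad\omega_k^\top f_j\ge0.$$
We claim that $\min_{i\in I_0,k}\vartheta_{ik}\to0$. Otherwise these coefficients are bounded below along a subsequence. By (16), all but $o(m)$ hyperedges satisfy
$$\min_k\omega_k^\top f_j\ge1/\log d,\qquad1/\log d\le r_j\le\log d.$$
Since $\bar\lambda|I_0|\ge d/3$, these hyperedges have $s_{jk}\ge cd/\log^3d$ for every $k=0,\dots,K$. Thus $\mathrm{Pen}(q)\ge(1-o(1))\frac{K+1}{2}m\log d$, contradicting (15).

Choose $i'\in I_0$ and $k$ with $\vartheta_{i'k}\to0$. Let $h^{(m)}$ be the unit vector that is orthogonal to all $\omega_{k'}$ with $k'\ne k$ and satisfies $\langle h^{(m)},\omega_k\rangle>0$. Then $\langle h^{(m)},c_i\rangle\ge0$ for every node $i$, and $\langle h^{(m)},c_{i'}\rangle\le\vartheta_{i'k}\to0$.

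By (17), every limit point of $h^{(m)}$ satisfies the hypotheses of (2). For large $m$ and every node $i$, it follows that
$$\|c_i-a_*\|\ge\langle h^{(m)},c_i-a_*\rangle\ge(1-2\epsilon)\tau.\tag{18}$$
For a target node $i$, let $\zeta_i=(c_i-a_*)/\|c_i-a_*\|$.

**Step 4: proof of (3).** Define
$$F(\gamma)=\inf_{f\in M\mathbb R_+^K}\sum_iD(\bar\lambda u_i^\top\gamma,\bar\lambda c_i^\top f).$$
Then $\Delta^\star=m\int F\,dG$ and $\mathrm{Err}(\widehat\Lambda)\ge m\int F\,dG_m$.

Choose a compact box $\mathcal X\subset(0,\infty)^K$ with $\int_{\mathcal X}\nu\gamma\gamma^\top dG\succeq(1-\epsilon)J$. We claim that, uniformly over $\gamma\in\mathcal X$ with $\bar\lambda r\le2/3$,
$$F(\gamma)\ge(1-5\epsilon)\frac{\bar\lambda\tau^2}{2}\sum_{i\ \rm target}\nu(\gamma)(\zeta_i^\top\gamma)^2-o(\log d).\tag{19}$$
The right side is $O(\log d)$, so we need only consider $f$ whose total loss is $O(\log d)$. Each $I_l$ then contains a node with loss $O(\bar\lambda/\log d)$. For that node, (6) gives $c_i^\top f=a_l^\top\gamma+o(1)$. By (17), $f=\gamma+o(1)$.

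For every target node, (18) now gives
$$|c_i^\top f-a_*^\top\gamma|\ge\|c_i-a_*\|\,|\zeta_i^\top f|-o(1)\ge(1-2\epsilon)\tau|\zeta_i^\top\gamma|-o(1).$$
The positive part of the last expression is at most $C\tau r$. For small $\tau$, a deviation of this size stays in the clipping window. Monotonicity of $D$ and (7), with $y=\bar\lambda r$, prove (19).

Integrate (19) against $G$ or $G_m$. In both cases, the integral of $\nu\gamma\gamma^\top$ over $\mathcal X\cap\{\bar\lambda r\le2/3\}$ is at least $(1-\epsilon-o(1))J$. Since $\|\zeta_i\|=1$, both errors are at least
$$\big((1-5\epsilon)(1-\epsilon)-o(1)\big)\frac{m\,n_*\bar\lambda\tau^2}{2}.$$
The definition of $n_*$ gives (3).

**Step 5: proof of (4).** Cover the unit sphere by at most $\sqrt{\log d}$ sets of vanishing diameter, and take the one containing the most $\zeta_i$. Along a subsequence, we obtain a unit vector $\zeta$ and a set $I_*$ of target nodes with
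$$\bar\lambda|I_*|\to\infty,\qquad\max_{i\in I_*}\|\zeta_i-\zeta\|\to0.$$
Fix $\delta>0$ and a compact set $\mathcal X'\subset(0,\infty)^K\setminus\{\gamma:\zeta^\top\gamma=0\}$ with $G(\mathcal X')\ge1-\delta$. For a new hyperedge $b$ and $l\in\{0,\dots,K-1,*\}$, put
$$N_l=\frac1{\bar\lambda|I_l|}\sum_{i\in I_l}b_i.$$
Under any product law, $\mathrm{Var}\,N_l\le\mathbb EN_l/(\bar\lambda|I_l|)$. Choose $\sigma_m\to0$ with $\sigma_m^2\min_l\bar\lambda|I_l|\to\infty$. Let $\mathcal A$ be the event that some $\gamma\in\mathcal X'$ satisfies
$$|N_l-p(\bar\lambda a_l^\top\gamma)/\bar\lambda|\le\sigma_m\quad\text{for all }l.$$
Chebyshev's inequality gives $P^*(\mathcal A)\ge1-\delta-o(1)$.

Suppose that, along a subsequence, some $f=f^{(m)}\in M\mathbb R_+^K$ gives $\mathcal A$ probability bounded away from zero under the intensities $\bar\lambda c_i^\top f$. The $N_l$ are bounded on $\mathcal A$, so the variance bound forces their means to be bounded. By Chebyshev's inequality again, some $\gamma=\gamma^{(m)}\in\mathcal X'$ satisfies
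$$\mathbb EN_l=p(\bar\lambda a_l^\top\gamma)/\bar\lambda+o(1)\quad\text{for all }l.$$
By the intermediate value theorem, $\mathbb EN_l=p(\bar\lambda\bar c_l^\top f)/\bar\lambda$ for some $\bar c_l$ in the convex hull of $\{c_i:i\in I_l\}$. The map $t\mapsto p(\bar\lambda t)/\bar\lambda$ has derivative at least $e^{-t}$ on $[0,\infty)$. Hence $\bar c_l^\top f=a_l^\top\gamma+o(1)$.

For $l<K$, these relations and (17) give $f=\gamma+o(1)$. For $l=*$, they then give $(\bar c_*-a_*)^\top f\to0$. However, the numbers
$$(c_i-a_*)^\top f=\|c_i-a_*\|\,(\zeta^\top\gamma+o(1)),\qquad i\in I_*,$$
have a common sign and are bounded away from zero by (18). This is a contradiction.

Thus the probability of $\mathcal A$ tends to zero uniformly in $f$, and hence uniformly over mixtures $\widetilde G$. Since $\delta$ is arbitrary, (4) follows. ∎

### A.6 Proof of Theorem 3.3 and Remark 3.4

Let $x(\gamma)=(\bar\lambda u_i^\top\gamma)_{i\le n}$. These vectors lie in a subspace of dimension at most $K$, which we tile by Euclidean unit cubes. Split $(0,\infty)^K$ into shells $2^l\le r<2^{l+1}$, with $l=l(\gamma)\in\mathbb Z$. On shell $l$, every $x_i(\gamma)\asymp\bar\lambda2^l$. Split this shell into cells according to the cube containing $x(\gamma)/\sqrt{\bar\lambda2^l}$. Write $\mathcal C(\gamma)$ for the cell of $\gamma$, and set
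$$H=-\sum_j\log G(\mathcal C(\gamma_j)).$$
This quantity is finite almost surely. It appears in both bounds below and cancels.

**A lower bound on the ELBO.** Define $q^\circ\in\mathcal Q_{\rm blk}$ as follows. Its node factors are those of A.3, with $w_i=\bar\lambda u_i$. Its $j$th block is the prior conditioned on $\rho_j\beta_j\in\mathcal C(\gamma_j)$. Because the prior is correct, $\mathrm{KL}(q^\circ\|\pi)=H+O(m)$.

Given $g=\rho_j\beta_j$, averaging over the node factors gives $\mathbb E\lambda_{ij}\le e^{2/m}x_i(g)$. Convexity of log-sum-exp gives $\mathbb E\log\lambda_{ij}\ge\log x_i(g)$. Data processing from Poisson counts gives $\mathrm{kl}(x,z)\le z-x+x\log(x/z)$. Therefore
$$\mathbb E_{q^\circ}[\mathrm{kl}(\lambda^*_{ij},\lambda_{ij})\mid g]\le\frac{(x_i(g)-x_i(\gamma_j))^2}{x_i(g)}+\frac{Cx_i(g)}m.\tag{20}$$
Since $g$ and $\gamma_j$ share a cell, the sum over $i$ is at most $C(1+r_j)$.

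Let $Y=\mathbb E_{q^\circ}L(\Lambda)$. Conditionally on the $\gamma_j$, we have $\mathbb EY\ge-Cm$, and $\mathbb EY_+\le\mathbb Ee^Y\le1$ by Jensen's inequality. Markov's inequality gives $Y_-=O_p(m)$. Hence the distribution $q$ in the theorem satisfies
$$\mathbb E_qL-\mathrm{KL}(q\|\pi)\ge-H-O_p(m).\tag{21}$$

**A lower bound on the KL term.** Fix $z\in\mathbb R_+^n$ and write $D_z(\gamma)=\sum_iD(x_i(\gamma),z_i)$. Consider points of shell $l$ with $\bar\lambda r\le2/3$ and $D_z\le t$. By (6) and (8), any two of them satisfy
$$|x(\gamma)-x(\gamma')|_2^2\le Ct\bar\lambda2^l.$$
They therefore meet at most $C(1+t)^{K/2}$ cells. Summing over cells gives, uniformly in $z$,
$$\int_{\bar\lambda r\le2/3}\frac{2^{-|l(\gamma)|}e^{-D_z(\gamma)/4}}{G(\mathcal C(\gamma))}\,G(d\gamma)\le C\sum_{l\in\mathbb Z}2^{-|l|}\sum_{t\ge1}(1+t)^{K/2}e^{-(t-1)/4}\le C.$$
Apply this to each column of $\Lambda$, multiply over $j$, and integrate over $\pi$. Since $\sum_j|l(\gamma_j)|\le Cm$, Markov's inequality gives $\int e^{-\mathrm{Err}/4}d\pi\le e^{-H+Cm}$ whp. By the Gibbs inequality,
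$$\mathrm{KL}(q\|\pi)+\tfrac14\mathbb E_q\mathrm{Err}\ge H-Cm.\tag{22}$$

**Conclusion.** Add (21) and (22), and apply Proposition 2.4 with $\epsilon=\frac12$:
$$-\tfrac14\mathbb E_q\mathrm{Err}-O_p(m)\le\mathbb E_qL\le-\tfrac12\mathbb E_q\mathrm{Err}+Cm.$$
Thus $\mathbb E_q\mathrm{Err}=O_p(m)$ and $\mathbb E_qL\ge-O_p(m)$. If $q\in\mathcal Q_{\rm blk}$, then $\widehat\Lambda\in\mathcal M_K$ and $L(\widehat\Lambda)\ge\mathbb E_qL$. Proposition 2.4 gives $\mathrm{Err}(\widehat\Lambda)=O_p(m)$. This proves Theorem 3.3.

For Remark 3.4, let $P_\pi$ be the marginal law of the data under the prior. Let $\bar P$ be the average of the predictive laws based on $0,\dots,m-1$ hyperedges, and let $P_W$ be the hyperedge law with node factors $W$ and embedding law $G$. Convexity, the chain rule, and the Gibbs inequality give
$$m\,\mathbb E\,\mathrm{KL}(P^*\|\bar P)\le\mathrm{KL}(P^{*\otimes m}\|P_\pi)\le\mathrm{KL}(q^\circ_{\rm node}\|\pi_{\rm node})+m\,\mathbb E_{q^\circ_{\rm node}}\mathrm{KL}(P^*\|P_W).$$
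The first term is $O(n\log m)$. By data processing and (20) with $g=\gamma_j$, the second is $O(d)$. Dividing by $m$ proves the remark. ∎
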